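\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\F}[1]{\mathbf{F}_{#1}}
\newcommand{\G}[1]{\mathbf{G}_{#1}}
\newcommand{\post}{\mathit{post}^*}
\newcommand{\inn}{\mathit{in}}
\newcommand{\Cyl}{\mathit{Cyl}}

\begin{document}
\title{Small Models for Unbounded Fragments of Probabilistic CTL: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof of the small-model and decidability theorems of
K\v ret\'insk\'y and Rotar for fragments of probabilistic CTL with the
operators $\F{}$ and $\G{}$. Both of their bounds on tree models come from one
construction: shorten each run of a model to a lasso, and take the prefix tree
of the lassos. It applies when all $\G{}$-operators are almost sure, and so is
each $\F{}$-operator that a disjunction separates from its nearest enclosing
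$\G{}$. Satisfiability of such formulae reduces to linear inequalities and is
in NEXPTIME.
\end{abstract}

\section{Introduction}

Probabilistic CTL (PCTL) \cite{HJ} specifies properties of Markov chains by
bounding the probabilities of temporal events. For instance,
$\F{\geq 1/2}\G{=1}\mathit{ok}$ asks for at least an even chance of reaching a
state from which $\mathit{ok}$ almost surely holds forever. The
\emph{satisfiability problem} asks whether a formula holds in some countable
Markov chain, and the \emph{finite satisfiability problem} asks for a finite
one. Both are undecidable, even if $\F{}$ (``eventually'') and $\G{}$
(``always'') are the only temporal operators \cite{CK25}.

K\v ret\'insk\'y and Rotar \cite{KR} found several fragments with quantitative
constraints and no step bounds in which one or both problems are decidable.
Their main result, Theorem~\ref{thm:main} below, bounds the size or the height
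of a model in each fragment. Most of the work goes into the two height bounds.
Their proof rebuilds a model recursively. At every node it selects new
successors, rescales the probabilities, and prunes the successors by the
branching bound of \cite{BFKK}. It then shows that the recursion ends and loses
no probability. If disjunctions are present, a second construction repairs the
resulting chain, and correctness is proved again.

We work with one run at a time. Each run is shortened to a word of bounded
length over a finite alphabet, its \emph{summary}. There are finitely many
summaries, so their prefix tree is finite without any pruning. With conditional
probabilities on its edges, this tree is already a model. The only numerical
fact needed is that an average of numbers $\geq q$ (or $>q$) is again $\geq q$
(or $>q$).

\textbf{This paper contributes} the following:
\begin{itemize}
\item A self-contained proof of Theorem~\ref{thm:main}, with the original
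  bounds. The two height bounds are cases of a single statement,
  Theorem~\ref{thm:tame}. Its proof needs no recursive rebuilding of the model,
  no branching bound and no repair step.
\item A decision procedure for the formulae of Theorem~\ref{thm:tame} that only
  solves linear inequalities, where \cite{KR} appeals to bounded satisfiability
  \cite{BFS}. For these formulae it also gives rational models and an NEXPTIME
  bound.
\end{itemize}
Several ideas are taken from \cite{KR} and proved afresh: the circle models of
Sections~\ref{ss:g1} and~\ref{ss:gq}, and the use of first witnesses for
eventualities outside $\G{}$ and of last witnesses for those inside. The
simplification lies in Sections~\ref{ss:tame} and~\ref{ss:dec}. All proofs are
given in full where they occur.

\subsection{Further related work}

The closest later method is that of Chodil and Ku\v cera \cite{CK21}. It is
also recursive: it updates the probability bounds at each step, selects
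successors by Carath\'eodory's theorem, and terminates by a progress measure.
It reaches fragments that we do not treat, but it starts from a finite model
and gives a doubly exponential bound. Satisfiability is also decidable for
qualitative PCTL \cite{BFKK} and for step-bounded PCTL \cite{CKa}; see
\cite{CKK} for a survey.

Our other tools are classical. Annotating states by formulae follows the
Hintikka structures for CTL \cite{EH}, and shortening a run to a lasso of
witnesses goes back to linear temporal logic \cite{SC}. Turning a distribution
on branches into local choices is the idea of Kuhn's theorem \cite{Kuhn}.
Taking the probabilities of whole branches as unknowns, so that the constraints
become linear, parallels the sequence form of games \cite{KMS} and the
treatment of probability logic in \cite{FHM}.

\section{Preliminaries}

\subsection{Markov chains}

A \emph{Markov chain} $M=(S,P,s_0,L)$ has a countable set $S$ of states, a
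stochastic matrix $P$, an initial state $s_0$, and a set $L(s)$ of atomic
propositions for each state $s$. \emph{Paths} (finite) and \emph{runs}
(infinite) are sequences of states that follow transitions of positive
probability. We write $\pi[i]$ for the state at position $i\geq0$ of $\pi$, and
$\Cyl(\rho)$ for the set of runs beginning with the path $\rho$. The states
reachable from $s$, including $s$, form the set $\post(s)$.

A \emph{circle} is a chain consisting of one cycle of transitions with
probability~$1$. Following \cite{KR}, a chain has \emph{height} at most $h$ if
it is a tree rooted at $s_0$, with back edges, whose branches have at most $h$
tree edges. We use the standard fact that almost every run of a finite chain
visits all states of some bottom strongly connected component (BSCC)
\cite{BK}.

\subsection{Probabilistic computation tree logic}

Formulae are generated by
\[
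\Phi ::= a \mid \neg a \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid
\F{\rhd q}\Phi \mid \G{\rhd q}\Phi ,
\]
with $a$ an atomic proposition, ${\rhd}\in\{\geq,>\}$ and
$q\in[0,1]\cap\mathbb Q$. Literals and Boolean connectives have their usual
meaning. We have $s\models\F{\rhd q}\xi$ if the runs from $s$ on which $\xi$
holds at some position have probability $\rhd\,q$. For $\G{\rhd q}\xi$, read
``every position''. The constraint $\geq1$ is written $=1$. A chain is a
\emph{model} of $\phi$ if $s_0\models\phi$.

A temporal formula with constraint $\geq0$ or $>1$ is constantly true or false,
and we regard it as a literal. Every remaining constraint is met by $1$ and not
by $0$. A \emph{subformula} always means an occurrence, that is, a node of the
syntax tree; literals are leaves. The number $|\phi|$ of subformulae is at most
the length of $\phi$.

Since every path has positive probability, we have three basic facts.
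\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{p:g} $s\models\G{=1}\xi$ iff $\xi$ holds throughout $\post(s)$. In
  that case $\G{=1}\xi$ also holds throughout $\post(s)$.
\item\label{p:f} If $s\models\F{\rhd q}\xi$, then $\xi$ holds somewhere in
  $\post(s)$.
\item\label{p:one} If $s\models\F{=1}\xi$ and $\xi$ holds nowhere on some path
  from $s$ to $t$, then $\xi$ holds somewhere in $\post(t)$.
\end{enumerate}

All our models are verified by the same criterion.

\begin{definition}[Valid annotation]
Let all $\G{}$-operators of $\phi$ have constraint $=1$. An \emph{annotation}
of a chain gives each state $v$ a set $\lambda(v)$ of subformulae of $\phi$.
Let $p_\xi(v)$ be the probability of reaching from $v$ a state whose set
contains $\xi$. The annotation is \emph{valid} if for every $v$:
\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(B)}] the literals in $\lambda(v)$ hold at $v$, and $\lambda(v)$
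  contains both arguments of each conjunction in it and some argument of each
  disjunction in it;
\item[\textup{(G)}] if $\G{=1}\xi\in\lambda(v)$, then $\xi\in\lambda(v')$ for
  all $v'\in\post(v)$;
\item[\textup{(F)}] if $\F{\rhd q}\xi\in\lambda(v)$, then $p_\xi(v)\rhd q$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:valid}
Under a valid annotation, $\psi\in\lambda(v)$ implies $v\models\psi$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. Condition (B) covers literals and Boolean
connectives. If $\psi$ is temporal with argument $\xi$, then all states
annotated with $\xi$ satisfy $\xi$, so (G) or (F) gives the claim.
\qed\end{proof}

\section{Results}

We name the fragments as in \cite{KR}. The fragment $\F q,\G1,\vee$ consists of
the formulae whose $\G{}$-operators all have constraint $=1$. Within it,
\begin{itemize}
\item $\G1(\F q,\G1,\vee)$ requires the topmost operator to be $\G{=1}$;
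\item $\F q,\G1$ forbids disjunctions;
\item $\F{q/1},\G1,\vee$ requires each $\F{}$ in the scope of a $\G{}$ to have
  constraint $=1$.
\end{itemize}
Finally, $\G q(\F q,\G q,\vee)$ consists of all formulae $\G{\rhd q}\psi$, with
$\psi$ arbitrary.

\begin{theorem}[K\v ret\'insk\'y and Rotar]\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Each satisfiable $\phi$ in $\G1(\F q,\G1,\vee)$ has a model with at most
  $|\phi|$ states.
\item Each finitely satisfiable $\phi$ in $\G q(\F q,\G q,\vee)$ has a model
  with at most $|\phi|$ states.
\item Each satisfiable $\phi$ in $\F q,\G1$ has a finite model of height at
  most $|\phi|$.
\item Each satisfiable $\phi$ in $\F{q/1},\G1,\vee$ has a finite model of
  height at most $|\phi|^2$.
\end{enumerate}
Finite satisfiability is decidable in all four fragments. In \textup{(a)},
\textup{(c)} and \textup{(d)} it coincides with satisfiability.
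\end{theorem}

This collects Theorems 1, 2, 4, 5 and 6 of the arXiv version of \cite{KR}.
Their Theorem~3 is a normal form that serves an alternative proof for a special
case; we neither use nor reprove it.

Call a subformula \emph{inner} if it lies strictly below some
$\G{}$-subformula, and \emph{outer} otherwise. The \emph{guard} of an inner
subformula is the nearest $\G{}$-subformula strictly above it. Throughout,
$\phi$ has $k$ outer and $m$ inner subformulae, so $k+m=|\phi|$.

\subsection{Satisfiability for $\G1(\F q,\G1,\vee)$}\label{ss:g1}

An infinite chain may have no BSCC. The following lemma provides a substitute.

\begin{lemma}\label{lem:circle}
Let $\phi$ be in $\F q,\G1,\vee$ and let $s$ be a state of a chain. There are
$t\in\post(s)$ and $C\subseteq\post(t)$ with $t\in C$ and $|C|\leq m+1$ such
that
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item all states of $C$ satisfy the same $\G{}$-subformulae, and
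\item each inner subformula that holds somewhere in $\post(t)$ holds somewhere
  in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $t\in\post(s)$ satisfying as many $\G{}$-subformulae as possible. Each
state of $\post(t)$ satisfies these by \ref{p:g}, and no others by maximality.
Let $C$ consist of $t$ and one witness for each subformula in (ii).
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:circle} to the initial state of a model $M$. Here
$m+1=|\phi|$. Arrange $C$ in a circle, keeping the atomic propositions, and
annotate each state with the subformulae it satisfies in $M$. These include
$\phi$, by \ref{p:g}. Condition (B) is immediate, (G) follows from (i), and (F)
follows from \ref{p:f} and (ii). By Lemma~\ref{lem:valid}, the circle is a
model.
\qed\end{proof}

\subsection{Finite satisfiability for $\G q(\F q,\G q,\vee)$}\label{ss:gq}

Inside a finite BSCC the constraints on $\G{}$ make no difference, so this case
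reduces to the previous one.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
In a finite model of $\phi=\G{\rhd q}\psi$, the runs on which $\psi$ always
holds have positive probability. Hence $\psi$, and therefore $\phi$, holds
throughout some BSCC $B$. Almost every run starting in $B$ visits all of $B$,
so each event ``always $\xi$'' has probability $0$ or $1$ there. Let $\phi'$ be
$\phi$ with all $\G{}$-constraints changed to $=1$. By induction, the change
affects the truth of no subformula in $B$, so $\phi'$ is satisfiable. By (a),
it holds in a circle with at most $|\phi|$ states. All operators are monotone,
so $\phi'$ implies $\phi$.
\qed\end{proof}

\subsection{Satisfiability for $\F q,\G1$ and $\F{q/1},\G1,\vee$}
\label{ss:tame}

We treat the two fragments together.

\begin{definition}[Tame formulae]
An inner $\F{}$-subformula is \emph{optional} if a disjunction lies between it
and its guard in the syntax tree. A formula in $\F q,\G1,\vee$ is \emph{tame}
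if all its optional subformulae have constraint $=1$.
\end{definition}

\begin{theorem}\label{thm:tame}
A satisfiable tame formula $\phi$ with $d$ optional subformulae has a finite
model of height at most $(d+1)|\phi|$.
\end{theorem}

Formulae in $\F q,\G1$ are tame with $d=0$, and formulae in
$\F{q/1},\G1,\vee$ are tame with $d<|\phi|$. So Theorem~\ref{thm:tame} gives
parts (c) and (d) of Theorem~\ref{thm:main}.

Fix a tame $\phi$ and a model $M$ of it. We first define the summary of a run.
We then show that inner eventualities are fulfilled in every summary, and that
outer ones are fulfilled with the required probability.

\paragraph{Summaries.}
A \emph{lasso} is a word $X_0\cdots X_n\,(Y_0,\dots,Y_\ell)$, where the $X_i$
and $Y_j$ are sets of subformulae. The \emph{stem} is $X_0\cdots X_n$. The
\emph{loop} $(Y_0,\dots,Y_\ell)$ counts as a single last letter. The sets
\emph{ahead of} $X_i$ are $X_i,\dots,X_n$ and all sets of the loop. The sets
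ahead of $Y_j$ are all sets of the loop.

For a state $r$ of $M$, put
\[
\inn(r)=\{\psi \text{ inner}\mid r \text{ satisfies } \psi
\text{ and the guard of } \psi\}.
\]
On a run $\pi$ from $s_0$, give each outer subformula a \emph{due time}:
\[
T_\phi=0,\qquad
T_\xi=\min\{i\geq T_\psi\mid \pi[i]\models\xi\}
\quad\text{if $\xi$ is an argument of $\psi$},
\]
where $\min\emptyset=\infty$. The finite due times are the \emph{checkpoints}
of $\pi$. There are at most $k$ of them. For each state $s$, fix once and for
all $t$ and $C$ as in Lemma~\ref{lem:circle}, an order on $C$, and a path from
$s$ to $t$. The \emph{summary} of $\pi$ is the following lasso.
\begin{enumerate}
\item Follow $\pi$ up to its last checkpoint, in state $s$ say, and continue
  along the fixed path from $s$ to $t$. Call the resulting path $\rho$.
\item Split $\rho$ into blocks, one starting at each checkpoint. In each block
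  keep the first position. For each optional $\F{=1}\xi$, also keep the last
  position of the block at which $\xi$ holds, if there is one.
\item The stem lists, for the kept positions $i$ in order, the sets
  \[
  \{\psi\text{ outer}\mid T_\psi=i\}\cup\inn(\rho[i]).
  \]
  The loop lists the sets $\inn(c)$ for $c\in C$.
\end{enumerate}
Due times always refer to $\pi$, so the appended path creates no checkpoints.
The number of sets in a summary is at most
\begin{equation}\label{eq:length}
k(d+1)+m+1\;\leq\;(d+1)|\phi|+1 .
\end{equation}

\begin{lemma}\label{lem:local}
Let $X$ be a set in a summary.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item The members of $X$ hold at a common state of $M$, and $X$ contains both
  arguments of each conjunction in it and some argument of each disjunction in
  it.
\item If $\G{=1}\xi\in X$, then $\xi$ lies in every set ahead of $X$.
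\item If $\psi=\F{\rhd q}\xi\in X$ is inner, then $\xi$ lies in some set ahead
  of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ come from the state $r$. By the \emph{states ahead} we mean those from
which the sets ahead of $X$ come; they include all of $C$. A $\G{}$-subformula
true at $r$ is true at all states ahead. This follows from \ref{p:g} if $X$ is
in the stem, and from Lemma~\ref{lem:circle}(i) if $X$ is in the loop.

(i) All members of $X$ hold at $r$. Take a conjunction or disjunction in $X$
and an argument of it that holds at $r$. If the two are inner, they have the
same guard. If they are outer, they have the same due time. Either way the
argument is in $X$.

(ii) The states ahead satisfy $\G{=1}\xi$, which is the guard of $\xi$, and
hence also $\xi$.

(iii) The common guard $\gamma$ of $\psi$ and $\xi$ holds at $r$, and so at all
states ahead, including $t$. It therefore suffices to find a state ahead that
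satisfies $\xi$. By Lemma~\ref{lem:circle}(ii), there is one whenever $\xi$
holds somewhere in $\post(t)$.

Suppose $\psi$ is not optional. Then only conjunctions and $\F{}$-formulae lie
strictly between $\gamma$ and $\xi$. If $\gamma$ or such a formula holds
somewhere in $\post(t)$, then so does each of its arguments, by \ref{p:g} and
\ref{p:f}. Descending from $\gamma$, we find that $\xi$ holds somewhere in
$\post(t)$.

Suppose $\psi$ is optional, so that $\psi=\F{=1}\xi$. If $X$ is in the loop,
then $r\in\post(t)$ and \ref{p:f} applies. Otherwise $X$ comes from a position
$i$ of $\rho$. If $\xi$ holds at a position $j\geq i$ of $\rho$, then the last
such position in the block of $j$ was kept. If not, then $\xi$ holds somewhere
in $\post(t)$ by \ref{p:one}.
\qed\end{proof}

The summary is determined by the prefix of the run up to its last checkpoint,
so it is a measurable function of the run. For a non-empty word $u$, let
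$\mu(u)$ be the probability that the summary begins with $u$. If $u$ is a
prefix of a stem, let $\mu(u,\xi)$ be the probability that the summary begins
with $u$ and contains $\xi$ in some set ahead of the last set of $u$.

\begin{lemma}\label{lem:average}
Let $u$ be a prefix of a stem with $\mu(u)>0$. If the last set of $u$ contains
an outer formula $\psi=\F{\rhd q}\xi$, then $\mu(u,\xi)/\mu(u)\rhd q$.
\end{lemma}

\begin{proof}
Let $E$ be the set of runs whose summary begins with $u$. Take $\pi\in E$ and
put $i=T_\psi$. Only the set of position $i$ contains $\psi$, so $u$ is the
part of the summary that comes from the positions $\leq i$. The path
$\pi[0]\cdots\pi[i]$ determines which formulae are due at each of these
positions. It also determines which of these positions are kept, because a new
block starts at $i$. So every run in $\Cyl(\pi[0]\cdots\pi[i])$ has $T_\psi=i$
and lies in $E$.

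Hence $E$ is a countable union of such cylinders. Distinct ones are disjoint,
since a run has only one value of $T_\psi$. Each is given by a path that ends
in a state satisfying $\psi$. By the Markov property, conditioned on any one of
them, the event $T_\xi<\infty$ has probability $\rhd\,q$. Averaging, the same
holds conditioned on $E$. Finally, a run in $E$ has $T_\xi<\infty$ exactly when
$\xi$ occurs in its summary, and then $\xi$ occurs ahead of the last set of
$u$, as $T_\xi\geq T_\psi$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:tame}]
Let $W$ be the set of summaries of positive probability. It is finite by
\eqref{eq:length}. All its members have the same first set, which is determined
by $s_0$ and contains $\phi$. Form the tree of non-empty prefixes of words in
$W$, with transition probabilities
\[
P(u,ux)=\mu(ux)/\mu(u).
\]
Annotate each proper prefix with its last set. Replace each leaf, which is a
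whole summary, by a circle annotated with the sets of its loop. Let an atomic
proposition hold at a state iff it belongs to the annotation as a positive
literal. This defines a finite chain $N$, of height at most $(d+1)|\phi|$ by
\eqref{eq:length}.

We check that the annotation is valid. Every run of $N$ follows one summary and
then repeats its loop. So Lemma~\ref{lem:local} gives (B) and (G), and it gives
(F) for inner formulae, with $p_\xi=1$. Outer formulae occur only at proper
prefixes $u$. From $u$, the chain follows a summary $w$ extending $u$ with
probability $\mu(w)/\mu(u)$, as the product of the transition probabilities
telescopes. Therefore
\begin{equation}\label{eq:p}
p_\xi(u)=\mu(u,\xi)/\mu(u),
\end{equation}
and Lemma~\ref{lem:average} gives (F) for outer formulae. By
Lemma~\ref{lem:valid}, $N$ is a model of $\phi$.
\qed\end{proof}

\begin{example}
Let $\phi=\F{\geq1/2}a\wedge\G{=1}\F{>0}a$. We use the infinite chain from
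Example~2 of \cite{KR}. For $i\geq0$, the state $s_i$ moves with probability
$2^{-i-1}$ to an absorbing state $r_i$, and otherwise to $s_{i+1}$. The
proposition $a$ holds exactly at the states $r_i$, and one of them is reached
with some probability $p\in(1/2,1)$.

The infinitely many runs that reach some $r_i$ all have the same summary. The
remaining run has $0$ as its only checkpoint, and we may take $t=s_0$ and
$C=\{s_0,r_0\}$. So $N$ has two branches. On the first, taken with probability
$p$, the proposition $a$ holds forever after the root. The second enters a
circle that alternates between $\neg a$ and $a$.
\end{example}

\begin{remark}
The models in \cite{KR} also have at most $|\phi|+2$ successors per state. Our
proof does not need such a bound, but the usual convexity argument
\cite{CKa,CK21} adds it afterwards. Let $p(v)$ be the vector of the numbers
$p_\xi(v)$, where $\xi$ ranges over the arguments of $\F{}$-subformulae. Its
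dimension is less than $|\phi|$. By Carath\'eodory's theorem, at each proper
prefix $u$ the average $\sum_vP(u,v)\,p(v)$ is a convex combination of the
vectors of at most $|\phi|$ successors. Use its coefficients as the new
transition probabilities. By induction from the circles to the root, no $p(v)$
changes. No edge is added, so the annotation stays valid.
\end{remark}

\subsection{Deciding satisfiability}\label{ss:dec}

The models built for parts (a) and (b) of Theorem~\ref{thm:main} are circles,
so there it suffices to test all circles with at most $|\phi|$ states. The next
statement covers (c) and (d), and completes the proof of
Theorem~\ref{thm:main}.

\begin{corollary}
Satisfiability of tame formulae is in NEXPTIME. The model in
Theorem~\ref{thm:tame} can be chosen with rational transition probabilities.
\end{corollary}

\begin{proof}
There are $2^{O(|\phi|^3)}$ lassos with at most $(d+1)|\phi|+1$ sets. Guess a
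non-empty set $W$ of them with a common first set containing $\phi$. This fixes
the graph of $N$ and its annotation. Conditions (B) and (G), and (F) on the
circles, do not depend on the probabilities and are checked directly.

Take an unknown $\mu(w)>0$ for each $w\in W$, with $\sum_w\mu(w)=1$. Both
$\mu(u)$ and $\mu(u,\xi)$ are sums of unknowns. By \eqref{eq:p}, each remaining
instance of (F) is a linear inequality $\mu(u,\xi)\rhd q\,\mu(u)$. A system of
strict and non-strict rational linear inequalities can be solved in time
polynomial in its size, and has a rational solution if it has a real one
\cite{Sch}. Any solution gives a model, by Lemma~\ref{lem:valid}. Conversely,
if $\phi$ is satisfiable, the proof of Theorem~\ref{thm:tame} supplies a
successful guess.
\qed\end{proof}

\section{Discussion, Conclusion, and Future Work}

The proof rests on a difference between the two kinds of eventualities. An
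outer one is due at most once per run, at a time that can be recognised without
looking ahead. Merging histories with the same summary so far therefore only
averages its probability. An inner one may be required again and again, but it
is fulfilled in every summary, so merging cannot harm it.

Tameness enters only through the use of \ref{p:one} in Lemma~\ref{lem:local},
and the construction cannot work without some such assumption. The satisfiable
formula
\[
\G{=1}\bigl(\F{=1}(a\wedge\F{>0}\neg a)\vee a\bigr)\wedge\F{=1}\G{=1}a
\wedge\neg a
\]
from \cite{KR} has the optional subformula $\F{>0}\neg a$. In a model shaped
like $N$, the proposition $a$ would hold on all circles, and a deepest state
satisfying $\neg a$ would violate the first conjunct. We do not settle
satisfiability for the whole fragment $\F q,\G1,\vee$. One could try to combine
summaries with the loops with exits used in \cite{CK21}.

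\end{document}
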